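\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\lin}{\text{-lin}}
\newcommand{\nonlin}{\text{-nonlin}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the inductive bias of infinite-depth ResNets with tied embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boix-Adsera showed that the minimum-norm cost of a deep ResNet interpolates between nuclear norm and rank. We determine how far this extends when the unembedding is the transpose of the embedding. The rank limit survives, but the nuclear-norm limit fails for every matrix that is not symmetric positive semidefinite. In its place we prove a sharp lower bound, an explicit sum over the \textit{phases} of the matrix. For \textit{nonlinear} ResNets, tying reverses the bias towards low bottleneck rank, already under ordinary weight decay.
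\end{abstract}

\section{Introduction}

Weight decay makes a network prefer some functions to others. This preference is recorded by the representation cost, the least squared norm of weights that compute a given function. For very deep fully-connected networks, Jacot \cite{Jac23} bounded the cost between two nonlinear notions of rank, the Jacobian rank and the bottleneck rank.

Our starting point is the corresponding theory for ResNets, due to Boix-Adsera \cite{BA25}. There, a network applies an embedding $W_e$, then many residual blocks, then an unembedding $W_u$. A parameter $\lambda$ sets the penalty on the blocks relative to the penalty on $W_e$ and $W_u$. The cost of a linear map is a sum over its singular values. It tends to the nuclear norm as $\lambda\to\infty$ and, after rescaling, to the rank as $\lambda\to0$. In the second limit, the cost of a nonlinear map lies between Jacot's two ranks.

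That analysis traces the low-rank bias to the embedding and the unembedding. In many language models these two matrices are \emph{tied}, meaning that $W_u=W_e^\top$ \cite{PW17,IKS17}. We therefore ask:

\begin{center}
\textit{Do the nuclear-norm and low-rank biases of ResNets extend to tied embeddings?}
\end{center}

There is reason to expect that they do. The construction for nonlinear networks in the main text of \cite{BA25} is already tied when the input and output dimensions agree. So are the optimal linear networks for positive semidefinite targets. We will also see that tying has no first-order effect as $\lambda\to0$.

For other values of $\lambda$ there is an obstruction. The skip connections alone compute $W_uW_e$, the ``direct path'' of \cite{ENO21}. It is a familiar remark that tying makes this matrix positive semidefinite, so the blocks must correct it. We find the price of the correction. Changing a tied embedding acts on the target by congruence, $A\mapsto T^\top AT$. This can absorb singular values, but it preserves a set of angles called phases, and the blocks have to pay for those.

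Section~\ref{sec:linear} treats linear networks. With depth-1 blocks, a phase $\phi$ costs $2\lambda\phi^2$ up to $\phi=\pi/4$, and $\lambda(\pi^2/4-2(\pi/2-\phi)^2)$ from there to $\pi/2$. The sum over phases is a lower bound at every $\lambda$, and for every square matrix it is exact to first order as $\lambda\to\infty$. Section~\ref{sec:nonlinear} treats ReLU networks. There, a map $\R^d\to\R^d$ of bottleneck rank $k$, whose range lies in no hyperplane, costs at least $\lambda(d-k)$. This bound is sharp for depth-2 blocks. For large $\lambda$, such low-rank maps are among the most expensive of all.

Weight tying has been studied through its effect on learned embeddings \cite{LHAG26} and on local minima \cite{MBG24}. For linear ResNets without embeddings, \cite{HM17} constructs near-identity factorizations, and \cite{BHL18} shows that positivity of $x^\top Ax$ governs the success of certain gradient methods. Matrix phases were developed in \cite{FJ01,WCKQ20}. We are not aware of an earlier computation of the tied cost, or of the inequality behind it (Proposition~\ref{prop:main}). Like \cite{BA25}, we study minimum norms rather than training dynamics, in a model without normalization or attention.

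\section{The cost of tied linear residual networks is governed by phases}\label{sec:linear}

\paragraph{Architecture} A tied linear network of width $n$ and depth $L$ has an embedding $E\in\R^{n\times d}$ and computes
\[
E^\top VE,\qquad V=(I+M_L)\cdots(I+M_1).
\]
For depth-1 blocks $M_\ell=W_\ell$, and for depth-2 blocks $M_\ell=W_{\ell,2}W_{\ell,1}$. All these weights are real $n\times n$ matrices.

\paragraph{Cost of network} We use the penalties of \cite{BA25}, restricted to $W_e=E$ and $W_u=E^\top$:
\begin{equation}\label{eq:penalty}
\|E\|_F^2+\lambda L\sum_\ell\|W_\ell\|_F^2\quad\text{(depth-1 blocks)},\qquad
\|E\|_F^2+\frac\lambda2\sum_{\ell,j}\|W_{\ell,j}\|_F^2\quad\text{(depth-2 blocks)}.
\end{equation}
For $A\in\R^{d\times d}$ and $i\in\{1,2\}$, let $\hat c^{\,i\lin}_{L,n,\lambda}(A)$ be the infimum of the penalty over networks with depth-$i$ blocks that compute $A$. We drop the index $L$ to denote infinite depth. Every statement about infinite-depth costs holds for both the $\liminf$ and the $\limsup$ as $L\to\infty$. Recall that the least cost of a depth-2 block computing $M$ is $\lambda\|M\|_*$.

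We write $c$ for the untied costs, in which $\|E\|_F^2$ is replaced by $\frac12\|W_e\|_F^2+\frac12\|W_u\|_F^2$. Thus $\hat c\ge c$. Put $\gamma_1(\lambda)=\lambda\log^2(1/\lambda)$ and $\gamma_2(\lambda)=\lambda\log(1/\lambda)$. By \cite[Corollary 2.3]{BA25}, for $n\ge d$,
\begin{equation}\label{eq:untied}
\lim_{\lambda\to\infty}c^{i\lin}_{n,\lambda}(A)=\|A\|_*,\qquad \lim_{\lambda\to0}c^{i\lin}_{n,\lambda}(A)/\gamma_i(\lambda)=\rank(A).
\end{equation}

\begin{definition}[Phases]
Let $B\in\R^{m\times m}$ and $t\in[0,\pi/2)$. Let $N_B(t)$ be the number of nonpositive eigenvalues of $e^{it}B+e^{-it}B^\top$. Equivalently, it is the largest dimension of a subspace of $\C^m$ on which $\re(e^{it}z^*Bz)\le0$. The $j$th phase of $B$ is
\[
\phi_j(B)=\pi/2-\min\{t\in[0,\pi/2):N_B(t)\ge j\},
\]
with $\phi_j(B)=0$ if there is no such $t$.
\end{definition}

Let $\J$ be the rotation of $\R^2$ by $\pi/2$, and let $R_\phi=\cos\phi\,I+\sin\phi\,\J$. If $B+B^\top\succ0$, then $B$ is congruent to a direct sum of an identity matrix and acute rotations $R_\phi$. Its nonzero phases are then the rotation angles, which are its positive phases in the sense of \cite{FJ01,WCKQ20}. Our definition covers all matrices by means of an inertia count like the one used for knot signatures \cite{Tri69}. A symmetric matrix has one phase $\pi/2$ for each nonpositive eigenvalue, and its other phases vanish. Define
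\[
\Phi(B)=\sum_j\psi(\phi_j(B)),\qquad
\psi(\phi)=\begin{cases}2\phi^2,&0\le\phi\le\pi/4,\\[2pt] \pi^2/4-2(\pi/2-\phi)^2,&\pi/4\le\phi\le\pi/2.\end{cases}
\]
Finally, let $A^\circ=\Pi^\top A\Pi$, where the columns of $\Pi$ are an orthonormal basis of $(\ker A\cap\ker A^\top)^\perp$. This discards the directions that $A$ neither reads nor writes, and $A=\Pi A^\circ\Pi^\top$.

\begin{theorem}[Sharp lower bound in the linear case]\label{thm:linear}
Let $A\in\R^{d\times d}$. For depth-1 blocks,
\begin{equation}\label{eq:depth1}
\hat c^{\,1\lin}_{n,\lambda}(A)\ge\lambda\,\Phi(A^\circ)\ \text{ for all }n,\lambda,\qquad
\lim_{\lambda\to\infty}\frac{\hat c^{\,1\lin}_{n,\lambda}(A)}\lambda=\Phi(A^\circ)\ \text{ for }n\ge3d.
\end{equation}
For depth-2 blocks, put $\Sigma=\sum_j\sin(\phi_j(A^\circ)/2)$. Then
\begin{equation}\label{eq:depth2}
\hat c^{\,2\lin}_{L,n,\lambda}(A)\ge\lambda\Sigma\ \text{ for all }L,n,\lambda,\qquad
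\lim_{\lambda\to\infty}\frac{\hat c^{\,2\lin}_{n,\lambda}(A)}\lambda\le4\Sigma\ \text{ for }n\ge3d.
\end{equation}
If $A$ is symmetric with $\nu$ negative eigenvalues, then both $\Sigma$ and $4\Sigma$ in \eqref{eq:depth2} can be replaced by $\nu$.
\end{theorem}

We prove this in Section~\ref{sec:proof}. We do not know the exact constant for depth-2 blocks and general nonsymmetric $A$. The theorem does settle which parts of \eqref{eq:untied} extend to tied networks.

\begin{corollary}[The rank limit survives tying, and the nuclear-norm limit does not]\label{cor:linear}
Let $n\ge3d$ and $i\in\{1,2\}$.
\begin{itemize}
\item \textbf{Large $\lambda$}. If $A$ is symmetric positive semidefinite, then $\hat c^{\,i\lin}_{n,\lambda}(A)\to\|A\|_*$. For every other $A$, the cost grows linearly in $\lambda$.
\item \textbf{Small $\lambda$}. For every $A$, we have $\hat c^{\,i\lin}_{n,\lambda}(A)/\gamma_i(\lambda)\to\rank(A)$.
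\end{itemize}
\end{corollary}
\begin{proof}
If $A\succeq0$, take $E^\top E=A$ and zero blocks. This costs $\|A\|_*$, and \eqref{eq:untied} gives the matching lower bound. Now write $A^\circ=S+K$ with $S$ symmetric and $K$ skew. If all phases vanish, then $S+i\tau K\succ0$ for all $\tau\ge0$. Since $iK$ is Hermitian and traceless, this forces $K=0$ and $S\succ0$. So every other $A$ has a positive phase, and Theorem~\ref{thm:linear} applies.

The small-$\lambda$ limit follows from \eqref{eq:untied}, from $\hat c\ge c$, and from Lemma~\ref{lem:untie} in the appendix, which converts untied networks into tied ones at extra cost $o(\gamma_i(\lambda))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{sec:proof}

We use two properties of phases. The first follows from the subspace description of $N_B$, and the second from continuity of eigenvalues:
\begin{equation}\label{eq:phasefacts}
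\phi_j(E^\top BE)\le\phi_j(B)\ \text{ if $E$ is injective},\qquad \limsup_{B'\to B}\phi_j(B')\le\phi_j(B).
\end{equation}

For a real matrix $V$ with $\det V>0$, define its \emph{energy} by
\[
\en(V)=\inf\Big\{\int_0^1\|M(s)\|_F^2\,ds:\ \dot V(s)=M(s)V(s),\ V(0)=I,\ V(1)=V\Big\},
\]
where $M$ is real and piecewise continuous. This is the squared distance from $I$ in a right-invariant Riemannian metric, so it is finite and continuous. It is also subadditive over direct sums.

The energy is the infinite-depth cost of depth-1 blocks. Given a path, the weights $W_\ell=V(\frac\ell L)V(\frac{\ell-1}L)^{-1}-I$ satisfy $L\sum\|W_\ell\|_F^2\le(1+O(1/L))\int\|M\|_F^2$. Conversely, if $C=L\sum\|W_\ell\|_F^2<L$, then taking $M=L\log(I+W_\ell)$ on the $\ell$th interval gives
\begin{equation}\label{eq:discrete}
\en\big((I+W_L)\cdots(I+W_1)\big)\le C\big(1-\sqrt{C/L}\big)^{-2}.
\end{equation}

The core of the lower bound is the following inequality.

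\begin{proposition}[Phases cost energy]\label{prop:main}
Every real $V$ with $\det V>0$ satisfies $\en(V)\ge\Phi(V)$.
\end{proposition}

The lower bound of \cite{BA25} goes layer by layer, using the Gelfand--Naimark inequality for singular values of products. Phases obey no such inequality: a product of positive definite matrices can have nonzero phases \cite[Example 6.1]{WCKQ20}. We instead expand the entire trajectory in a nonharmonic Fourier series. This reduces the proposition to a statement about Hermitian pencils, which we prove first. For $a>0$ and $t\ge0$, put
\[
\Psi_a(t)=2(a-t)_+^2-4(a/2-t)_+^2.
\]
This function is nonincreasing. It equals $a^2-2t^2+4(t-a/2)_+^2$ on $[0,a]$, and $\Psi_{\pi/2}(\pi/2-\phi)=\psi(\phi)$.

\begin{lemma}\label{lem:pencil}
Let $P,Z$ be Hermitian matrices with $Z^2=I$. Let $t_j^\pm$ be the least $t\ge0$ such that $P\pm tZ$ has at least $j$ nonpositive eigenvalues, or $\infty$ if there is none. Then
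\[
\|P-aI\|_F^2\ \ge\ F(P):=\frac12\sum_j\big(\Psi_a(t_j^+)+\Psi_a(t_j^-)\big).
\]
\end{lemma}
\begin{proof}
The function $F$ has three properties. It is upper semicontinuous, since each $t_j^\pm$ is lower semicontinuous in $P$. It is invariant under $P\mapsto T^*PT$ whenever $T^*ZT=Z$. It is subadditive over direct sums of pairs $(P,Z)$, because
\[
\sum_j\Psi_a(t_j^\pm)=\int_0^a|\Psi_a'(t)|\,\max_{0\le u\le t}\#\{\text{nonpositive eigenvalues of }P\pm uZ\}\,dt.
\]

We minimize a norm over an invariant set, in the manner of Kempf and Ness \cite{KN79}. Replace $P$ by a point of the closed set $\{P':F(P')\ge F(P)\}$ that is nearest to $aI$. It suffices to prove the inequality for this point. For skew-Hermitian $Y$, the matrix $T=\exp(\epsilon ZY)$ satisfies $T^*ZT=Z$. Differentiating $\|T^*PT-aI\|_F^2$ at $\epsilon=0$ gives $\re\tr((P^2-aP)ZY)=0$. Hence $(P^2-aP)Z$ is Hermitian, so $(P-\frac a2I)^2$ commutes with $Z$.

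On each eigenspace of $(P-\frac a2I)^2$, the matrix $P-\frac a2I$ is a multiple of a Hermitian involution. By Jordan's lemma (see \cite{Hal69}), two Hermitian involutions split into common orthogonal blocks of size at most two. By subadditivity, it remains to treat $1\times1$ blocks and irreducible $2\times2$ blocks.

\textit{Size one}. Let $P=[p]$. If $p\le0$, then $F=a^2\le(a-p)^2$. If $p>0$, then $F=\Psi_a(p)/2\le(a-p)^2$.

\textit{Size two}. Neither matrix is scalar, so in a suitable basis $Z=\diag(1,-1)$ and $P=\left(\begin{smallmatrix}p&b\\\bar b&a-p\end{smallmatrix}\right)$. Then $\|P-aI\|_F^2=a^2-2\det P$. Since $\tr(P\pm tZ)=a>0$, we have $t_2^\pm=\infty$, and so $F\le a^2$. This settles the case $\det P\le0$.

If $\det P>0$, the roots of $\det(P+tZ)=(p+t)(a-p-t)-|b|^2$ are $t_1^+$ and $-t_1^-$. Let $u\ge v$ be the two numbers $t_1^\pm$. Then $uv=\det P$ and $u+v=\sqrt{a^2-4|b|^2}\le a$. Hence $v\le a/2$ and $u-a/2\le(u-v)/2$. Therefore
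\[
F=a^2-u^2-v^2+2(u-a/2)_+^2\le a^2-u^2-v^2+(u-v)^2=a^2-2\det P.\qedhere
\]
\end{proof}

The next lemma is a borderline case of Levinson's completeness theorem (see \cite[Chapter 3]{You80}). We include a short proof.

\begin{lemma}\label{lem:dense}
For real $t$, the functions $e^{i(\pi/2-t+2\pi j)s}$ and $e^{-i(\pi/2+t+2\pi j)s}$, $j\ge0$, span a dense subspace of the Sobolev space $H^1(0,1)$.
\end{lemma}
\begin{proof}
Put $\zeta=e^{2\pi is}$. After multiplication by $e^{-i(\pi/2-t)s}$, the functions become $\zeta^j$ and $e^{-i\pi s}\zeta^{-j}$ for $j\ge0$. The operator $x\mapsto\dot x+i\pi x$ maps $H^1$ onto $L^2$. Its kernel is spanned by $e^{-i\pi s}$, and it multiplies each of the other functions by a nonzero constant. So it suffices to show that those other functions are complete in $L^2$.

Suppose that $f\in L^2$ integrates to zero against all of them. Then the Fourier coefficients of $f$ are supported on $\{1,2,\dots\}$, and those of $h=e^{-i\pi s}f$ are supported on $\{0,-1,\dots\}$. The coefficients of the integrable function $h^2=\zeta^{-1}f^2$ are supported on both sets. Hence $f=0$.
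\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a path from $I$ to $V\in\R^{n\times n}$. Write $M(s)=K(s)+S(s)$ with $K(s)$ skew and $S(s)$ symmetric, and put $a=\pi/2$.

\textit{Making the skew part constant}. Let $\dot O=K(s)O$ with $O(0)=I$. A shortest geodesic from $I$ to $O(1)$ in $SO(n)$ has the form $e^{sK_0}$, where $\|K_0\|_{op}\le\pi$ and $\|K_0\|_F^2\le\int\|K\|_F^2$. The orthogonal matrices $\Gamma(s)=e^{sK_0}O(s)^\top$ equal $I$ at both ends, and the path $\Gamma(s)V(s)$ has generator $K_0+\Gamma S\Gamma^\top$. This path has the same endpoints and no greater energy. We may therefore assume that
\[
M(s)=i\omega+S(s),\qquad \omega\text{ constant and Hermitian},\quad\|\omega\|_{op}\le\pi,\quad S(s)\text{ real symmetric}.
\]
Put $S_m=\int_0^1S(s)e^{-i(2m+1)\pi s}ds$. Since $S_{-m-1}=\overline{S_m}$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
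\int_0^1\|M\|_F^2=\|\omega\|_F^2+2\sum_{m\ge0}\|S_m\|_F^2.
\end{equation}

\textit{A quadratic form on trajectories}. Fix $|t|<a$. For a finitely supported sequence $\xi=(\alpha_j,\beta_j)_{j\ge0}$ of vectors in $\C^n$, put
\[
p(s)=\sum_j\alpha_je^{i(a-t+2\pi j)s},\qquad q(s)=\sum_j\beta_je^{-i(a+t+2\pi j)s},\qquad x=p+q,
\]
and define
\begin{equation}\label{eq:form}
\mathcal Q_t(\xi)=\im\int_0^1(p-q)^*(\dot x-Mx)\,ds+\re\big(e^{it}x(0)^*x(1)\big).
\end{equation}
We have $p(1)=ie^{-it}p(0)$ and $q(1)=-ie^{-it}q(0)$. So the last term of \eqref{eq:form} equals $2\im p(0)^*q(0)$. It cancels the cross terms involving derivatives, which are
\[
\im\int_0^1(p^*\dot q-q^*\dot p)=\im\big[p^*q\big]_0^1=-2\im p(0)^*q(0).
\]
Moreover, $\im\big((p-q)^*Mx\big)=p^*\omega p-q^*\omega q+2\im p^*Sq$. The exponentials in $p$ are orthonormal, and so are those in $q$. Hence
\[
\mathcal Q_t(\xi)=\sum_j\alpha_j^*(a-t+2\pi j-\omega)\alpha_j+\sum_j\beta_j^*(a+t+2\pi j+\omega)\beta_j-2\im\sum_{j,k}\alpha_j^*S_{j+k}\beta_k.
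\]

\textit{Comparison with a pencil}. Let $w_0=1$ and $w_j=2j$ for $j\ge1$. Since $0<a\mp t<\pi$ and $\|\omega\|_{op}\le\pi$, for $j\ge1$ we have
\[
a\mp t+2\pi j\mp\omega\ \succeq\ a\mp t+(2j-1)\pi\ \ge\ w_j(a\mp t).
\]
Let $\tilde\xi$ have entries $\tilde\alpha_j=\sqrt{w_j}\,\alpha_j$ and $\tilde\beta_j=\sqrt{w_j}\,\beta_j$. Split $\omega=\omega_+-\omega_-$ into its positive and negative parts. Then
\begin{equation}\label{eq:compare}
\mathcal Q_t(\xi)\ge\tilde\xi^*(aI+tZ+Q)\tilde\xi,
\end{equation}
where $Z$ is $-1$ on the $\alpha$ entries and $+1$ on the $\beta$ entries, and the Hermitian matrix $Q$ is given by
\[
\tilde\xi^*Q\tilde\xi=-\tilde\alpha_0^*\omega_+\tilde\alpha_0-\tilde\beta_0^*\omega_-\tilde\beta_0-2\im\sum_{j,k}\frac{\tilde\alpha_j^*S_{j+k}\tilde\beta_k}{\sqrt{w_jw_k}}.
\]
The matrix $Q$ does not depend on $t$. If $j+k=m\ge1$, then $w_jw_k\ge2m\ge m+1$. So $\sum_{j+k=m}1/(w_jw_k)\le1$ for every $m\ge0$, and \eqref{eq:parseval} gives
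\begin{equation}\label{eq:Qnorm}
\|Q\|_F^2\le\int_0^1\|M\|_F^2.
\end{equation}

\textit{Phases give nonpositive directions}. Suppose that $\phi_j(V)>0$, and put $t_j=a-\phi_j(V)$. For $t=t_j$ there is a $j$-dimensional subspace $U\subseteq\C^n$ on which $\re(e^{it}z^*Vz)\le0$. By complex conjugation, there is also such a subspace for $t=-t_j$. Fix either sign, and let $\delta>0$ be small.

Apply Lemma~\ref{lem:dense} to the trajectories $V(s)z$ for $z$ in a basis of $U$, and extend linearly. This gives a linear map $z\mapsto\xi$ such that $\|x-V(\cdot)z\|_{H^1}\le\delta|z|$ on $U$. With constants independent of $\delta$ and $z$,
\[
\|\dot x-Mx\|_{L^2}\le O(\delta)|z|,\qquad \re\big(e^{it}x(0)^*x(1)\big)\le O(\delta)|z|^2,\qquad |z|\le O(1)\|x\|_{L^2}.
\]
Also $\|p\pm q\|_{L^2}\le\sqrt2|\xi|\le\sqrt2|\tilde\xi|$. It follows that $z\mapsto\tilde\xi$ is injective, and by \eqref{eq:form} that $\mathcal Q_t(\xi)\le O(\delta)|\tilde\xi|^2$.

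Given $\epsilon\in(0,a)$, choose $\delta$ so small that this bound is at most $\epsilon|\tilde\xi|^2$ for all $j$ and both signs. Restrict $Q$ and $Z$ to finitely many coordinates that support all the sequences used, and put $P=(a-\epsilon)I+Q$. By \eqref{eq:compare}, each of $P\pm t_jZ$ has at least $j$ nonpositive eigenvalues. Lemma~\ref{lem:pencil} with parameter $a-\epsilon$, together with \eqref{eq:Qnorm}, gives
\[
\int_0^1\|M\|_F^2\ge\sum_{j:\,\phi_j(V)>0}\Psi_{a-\epsilon}(t_j).
\]
As $\epsilon\to0$, the right side tends to $\Phi(V)$.
\end{proof}

Depth-2 blocks can be far from the identity, so they need a separate estimate. Let $P_U$ denote the orthogonal projection onto $U$, and let $P_U^\perp=I-P_U$.

\begin{lemma}\label{lem:subspace}
For $V=(I+M_L)\cdots(I+M_1)$ and any subspace $U$, we have $\sum_\ell\|M_\ell\|_*\ge\|P_{VU}^\perp P_U\|_*$. In particular, $\sum_\ell\|M_\ell\|_*\ge\dim U$ if $VU\perp U$.
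\end{lemma}
\begin{proof}
Let $U_0=U$ and $U_\ell=(I+M_\ell)U_{\ell-1}$. Then $P_{U_\ell}^\perp P_{U_{\ell-1}}=-P_{U_\ell}^\perp M_\ell P_{U_{\ell-1}}$. Inserting $I=P_{U_{\ell-1}}+P_{U_{\ell-1}}^\perp$ gives $\|P_{U_\ell}^\perp P_U\|_*\le\|M_\ell\|_*+\|P_{U_{\ell-1}}^\perp P_U\|_*$. The claim follows by induction.
\end{proof}

We turn to the constructions. Say that $B\in\R^{m\times m}$ has \emph{1-price} at most $\rho$ if, for every $\epsilon>0$, we can write $B=E^\top VE$ with $V$ of size at most $2m$ and $\en(V)\le\rho+\epsilon$. Define the \emph{2-price} in the same way, with $\|V-I\|_*$ in place of $\en(V)$. Prices are invariant under congruence and subadditive over direct sums.

\begin{lemma}\label{lem:blocks}
\textup{(a)} For $0<\phi<\pi/2$, the rotation $R_\phi$ has 1-price at most $\psi(\phi)$ and 2-price at most $4\sin(\phi/2)$.

\textup{(b)} Suppose that the bilinear form $x^\top Bx'$ is symmetric and positive definite on a subspace of codimension $r$. Then $B$ has 1-price at most $r\pi^2/4$ and 2-price at most $r$.
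\end{lemma}
\begin{proof}
(a) We have $\|R_\phi-I\|_*=4\sin(\phi/2)$. The path $R_{s\phi}$ has energy $2\phi^2$, which suffices for $\phi\le\pi/4$. For larger angles it is cheaper to stretch while rotating. Put $\mu=\pi/2-\phi$, $b=\sqrt{\pi^2/16-\mu^2}$, $S=\diag(b,-b)$ and $K=\frac\pi4\J$. Take
\[
V(s)=e^{2sK}e^{s(S-K)},
\]
a geodesic of the type described in \cite{MN14}. Its generator is $K+e^{2sK}Se^{-2sK}$, so its energy is $\pi^2/8+2b^2=\psi(\phi)$. Since $(S-K)^2=-\mu^2I$ and $e^{2K}=\J$,
\[
V(1)=\cos\mu\,\J+\frac{\sin\mu}\mu\Big(\frac\pi4I+\J S\Big).
\]
The matrix $\J S$ is symmetric with eigenvalues $\pm b$. So the symmetric part of $V(1)$ is positive definite with determinant $\sin^2\mu$. A congruence of determinant one fixes $\J$ and can bring this part to $\sin\mu\,I$. Hence $V(1)$ is congruent to $R_\phi$.

(b) At $\mu=0$ the same path has energy $\pi^2/4$, and the symmetric part of $V(1)$ is singular. An orthogonal change of basis gives a matrix
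\begin{equation}\label{eq:eraser}
V_0\in\R^{2\times2},\qquad (V_0)_{11}=0,\qquad \en(V_0)\le\pi^2/4.
\end{equation}
Choose a basis in which the leading block of $B$ is $I_{m-r}$, and shrink the last $r$ basis vectors. This shows that $B$ is congruent to matrices $B'$ arbitrarily close to $I_{m-r}\oplus0_r$. For the 2-price, take $V=B'$. For the 1-price, note that $I_{m-r}\oplus0_r$ is a principal submatrix of $I_{m-r}\oplus V_0^{\oplus r}$. Replace this submatrix by $B'$, and use continuity of the energy.
\end{proof}

These two constructions suffice for every matrix, because of the following generic case of Williamson's normal form \cite{Wil36}. A proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:normal}
For every real square $B$ there are arbitrarily small symmetric $G\succ0$ such that $B-G$ is congruent to a direct sum of:
\begin{enumerate}
\item[(i)] blocks $[1]$ and $[-1]$;
\item[(ii)] blocks $R_\phi$ and $-R_\phi$, whose angles $\phi\in(0,\pi/2)$ are all distinct;
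\item[(iii)] one block $\left(\begin{smallmatrix}0&C+I\\C^\top-I&0\end{smallmatrix}\right)$ of size $2r\ge0$, where the eigenvalues of $C$ have positive real parts.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textbf{Lower bound}. Let $A=E^\top VE$. Since $\ker E\subseteq\ker A\cap\ker A^\top$, the matrix $E\Pi$ is injective. So $\phi_j(V)\ge\phi_j(A^\circ)$ by \eqref{eq:phasefacts}. For depth-1 blocks, Proposition~\ref{prop:main} and \eqref{eq:discrete} now give the lower bound in \eqref{eq:depth1}.

For depth-2 blocks, apply Lemma~\ref{lem:subspace} to $I\oplus V$ and the diagonal $U=\{(z,z)\}$. The image of $U$ is the graph of $V$. So $\sum\|M_\ell\|_*$ is at least the sum of the sines of the principal angles between these two subspaces. Let $\phi=\phi_j(V)>0$. On some $j$-dimensional complex subspace, $z^*Vz$ is zero or has argument in $[\phi,\phi+\pi]$. There $\re z^*Vz\le\frac12\cos\phi\,(|z|^2+|Vz|^2)$, and so
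\[
\operatorname{dist}\big((z,Vz),U\big)^2=\tfrac12|z-Vz|^2\ge\sin^2(\phi/2)\,|(z,Vz)|^2.
\]
By the min-max principle, the $j$th largest sine is at least $\sin(\phi/2)$. This proves the lower bound in \eqref{eq:depth2}.

If $A$ is symmetric, choose $X\in\R^{d\times\nu}$ with $X^\top AX=-I_\nu$. The subspace $\{(x,EXx):x\in\R^\nu\}$ is orthogonal to its image under $I_\nu\oplus V$. Lemma~\ref{lem:subspace} gives $\sum\|M_\ell\|_*\ge\nu$.

\textbf{Upper bound}. Let $B=A^\circ-G$ be as in Lemma~\ref{lem:normal}.

\textit{The phases of $B$}. The count $N_B(t)$ is additive over blocks. The blocks $[1]$ and $[-1]$ contribute $0$ and $1$. Block (iii) contributes $r$, because $\cos t\,C+i\sin t\,I$ is invertible. The contribution of $R_\phi$ rises from $0$ to $1$ at $t=\pi/2-\phi$. The contribution of $-R_{\phi'}$ falls from $2$ to $1$ just after $t=\pi/2-\phi'$.

Go through these events in order of increasing $t$, and pair each rise with an earlier unpaired fall whenever one exists. By induction, after each event the number of unpaired falls equals the running maximum of $N_B$ minus its current value. So the unpaired rises are exactly those at which $N_B$ reaches a new maximum. The nonzero phases of $B$ are therefore $\pi/2$, with multiplicity $N_B(0)$, and the angles of the unpaired blocks $R_\phi$.

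\textit{The price of $B$}. Use Lemma~\ref{lem:blocks}(a) on each unpaired $R_\phi$. We claim that Lemma~\ref{lem:blocks}(b) applies to each pair and each remaining block, with codimension equal to its contribution to $N_B(0)$.
\begin{itemize}
\item For $[1]$, use the whole line. For $[-1]$ or an unpaired $-R_{\phi'}$, use the zero subspace.
\item For block (iii), let $Y$ be the symmetric solution of the Lyapunov equation $CY+YC^\top=I$. On the subspace $\{(x,Yx)\}$, the form equals $x^\top x'$.
\item For a pair $R_\phi\oplus(-R_{\phi'})$ we have $\phi<\phi'$. On the subspace $\{(x/\sqrt{\sin\phi},\,x/\sqrt{\sin\phi'}):x\in\R^2\}$, the form equals $(\cot\phi-\cot\phi')\,x^\top x'$.
\end{itemize}
Since $\psi(\pi/2)=\pi^2/4$ and $1\le4\sin(\pi/4)$, the matrix $B$ has 1-price at most $\Phi(B)$ and 2-price at most $4\sum_j\sin(\phi_j(B)/2)$.

\textit{Returning to $A$}. Add $G$ back by appending $G^{1/2}$ to the embedding, in at most $d$ new coordinates on which the blocks vanish. Then compose the embedding with $\Pi^\top$. This represents $A$ in width at most $3d$, with an embedding that does not depend on $\lambda$. Divide the cost by $\lambda$ and let $\lambda\to\infty$. Then let $G\to0$ and use \eqref{eq:phasefacts}. This proves the upper bounds in \eqref{eq:depth1} and \eqref{eq:depth2}; the limits exist because $\hat c/\lambda$ is nonincreasing in $\lambda$. For symmetric $A$, apply Lemma~\ref{lem:blocks}(b) directly to $A^\circ$ with $r=\nu$.
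\end{proof}

\section{Tied nonlinear networks and the reversal of the bottleneck-rank bias}\label{sec:nonlinear}

We now use the ReLU $\sigma(t)=\max(0,t)$. A tied network starts from $z=Ex+b_e$, applies $L$ updates of the form
\[
z\mapsto z+\sigma(W_\ell z+b_\ell)\quad\text{(depth 1)},\qquad z\mapsto z+W_{\ell,2}\,\sigma(W_{\ell,1}z+b_{\ell,1})+b_{\ell,2}\quad\text{(depth 2)},
\]
and outputs $E^\top z+b_u$.

\paragraph{Cost of piecewise linear functions} Let $\Omega\subseteq\R^d$ be bounded with nonempty interior, and let $g:\R^d\to\R^d$ be continuous with finitely many affine pieces. The cost $\hat c^{\,i\nonlin}_{L,n,\lambda}(g)$ is the infimum of \eqref{eq:penalty} over networks that equal $g$ on $\Omega$. As in \cite{BA25}, biases are not penalized. A large bias makes a block affine on bounded inputs, and the resulting shift can be cancelled in later biases. So every linear block of Section~\ref{sec:linear} is available at the same cost.

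\begin{definition}[Nonlinear ranks; \cite{Jac23}]
The Jacobian rank $\rank_J(g)$ is the largest rank of an affine piece of $g$ on an open subset of $\Omega$. The bottleneck rank $\rank_{BN}(g)$ is the least $k$ such that $g|_\Omega$ factors through $\R^k$ by piecewise linear maps. Always $\rank_J(g)\le\rank_{BN}(g)$.
\end{definition}

By \cite[Theorem 3.3]{BA25}, for large $n$, every limit point of $c^{i\nonlin}_{n,\lambda}(g)/\gamma_i(\lambda)$ as $\lambda\to0$ lies between these two ranks. By Lemma~\ref{lem:untie} and $\hat c\ge c$, the same holds for tied networks.

\subsection{Low rank is expensive for large $\lambda$}

Call $g$ \emph{nondegenerate} if $g(\Omega)$ lies in no affine hyperplane. A nondegenerate linear map has full rank. A nondegenerate nonlinear map can have bottleneck rank one, since its range can be a bent curve. Put $\kappa_1=\pi^2/4$ and $\kappa_2=1$.

\begin{theorem}[Tied networks pay for the corank]\label{thm:nonlinear}
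Let $i\in\{1,2\}$. If $g$ is nondegenerate, then for all $n$ and $\lambda$,
\begin{equation}\label{eq:corank}
\hat c^{\,i\nonlin}_{n,\lambda}(g)\ge\kappa_i\lambda\,\big(d-\rank_J(g)\big)\ge\kappa_i\lambda\,\big(d-\rank_{BN}(g)\big).
\end{equation}
Conversely, suppose that $g(x,y)=(x,v(x,y))$, where $x\in\R^k$ and $y\in\R^{d-k}$. Then for all large enough $n$,
\begin{equation}\label{eq:corank-upper}
\lim_{\lambda\to\infty}\hat c^{\,i\nonlin}_{n,\lambda}(g)/\lambda\le\kappa_i(d-k).
\end{equation}
\end{theorem}

The case $k=0$ of \eqref{eq:corank-upper} covers every $g$. So for large $\lambda$, a nondegenerate map of rank one has at least $1-1/d$ times the largest possible cost, to first order.

\begin{proof}
\textbf{Lower bound}. Consider a network that represents $g$. Its outputs lie in a translate of the range of $E^\top$, so nondegeneracy forces $E$ to be injective. As in \cite{BA25}, we pass to the Jacobian. On some open subset of $\Omega$ the activation pattern is constant, and there the Jacobian of $g$ is
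\[
B=E^\top VE,\qquad V=(I+M_L)\cdots(I+M_1).
\]
Here $M_\ell$ is $D_\ell W_\ell$ or $W_{\ell,2}D_\ell W_{\ell,1}$, for a diagonal matrix $D_\ell$ with entries in $\{0,1\}$. Put $r=\dim\ker B$, so that $r\ge d-\rank_J(g)$. The subspace $U=E(\ker B)$ has dimension $r$, and $VU\perp U$.

For depth-1 blocks, this gives $N_V(0)\ge r$ and hence $\Phi(V)\ge r\pi^2/4$. Since $\|M_\ell\|_F\le\|W_\ell\|_F$, Proposition~\ref{prop:main} and \eqref{eq:discrete} give \eqref{eq:corank}. For depth-2 blocks, use Lemma~\ref{lem:subspace} and $\|M_\ell\|_*\le\frac12(\|W_{\ell,1}\|_F^2+\|W_{\ell,2}\|_F^2)$.

\textbf{Upper bound}. By \cite[Theorem 2.1]{ABMM18}, $v$ is computed by a feedforward ReLU network. Write $h_0=(x,y)$, $h_j=\sigma(A_jh_{j-1}+a_j)$ for $1\le j\le D$, and $v=A_{D+1}h_D+a_{D+1}$, with $D\ge1$. We simulate it in disjoint groups of coordinates, following \cite[Appendix A]{BA25}. Call these registers $X,Y,Y',H_1,\dots,H_D$. Let $\tau\ge1$ and $\eta=\tau^{-1/(D+1)}$.

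\textit{Embedding}. Put $x$ in $X$, $\tau y$ in $Y$, and zero elsewhere. The unembedding then returns $(X,\tau Y)$.

\textit{Residual layers}. First, for $j=1,\dots,D$, write $\eta^jh_j$ into $H_j$. By homogeneity of $\sigma$, this needs a weight matrix of norm $O(\eta)$. Second, erase $Y$. With depth-2 blocks, subtract $Y$ from itself in one block. With depth-1 blocks, apply the matrix $V_0$ of \eqref{eq:eraser} to each pair of coordinates $(Y_j,Y'_j)$, in parallel. Third, add $\eta A_{D+1}H_D+a_{D+1}/\tau=v/\tau$ to $Y$. The output is $(x,v)$.

\textit{Total cost}. With depth-2 blocks, each of the $D+1$ writing stages is one block with weights of size $O(\sqrt\eta)$. The total cost is at most $d\tau^2+\lambda(d-k+O(\eta))$.

With depth-1 blocks, no writing stage modifies the registers it reads, so each can be split into $\lfloor\delta L\rfloor$ equal increments. Give the remaining layers to the erasure. As $L\to\infty$, the total cost is at most
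\[
d\tau^2+\lambda\Big(\frac{(d-k)\pi^2/4}{1-(D+1)\delta}+O(\eta^2/\delta)\Big).
\]
In both cases, divide by $\lambda$ and let $\lambda\to\infty$, then $\tau\to\infty$, and finally $\delta\to0$.
\end{proof}

The two bounds meet on autoencoders onto a $k$-dimensional graph. Let $\Omega=[0,1]^d$ and $1\le k<d$. For $\epsilon>0$ put
\[
g_{k,\epsilon}(x,y)=(x,\epsilon h(x)),\qquad h(x)=\big(\sigma(x_1-j/d)\big)_{j=1}^{d-k}.
\]
This map is nondegenerate, and both of its ranks equal $k$.

\begin{corollary}[The preference for low rank reverses]\label{cor:reversal}
For all large enough $n$ and $i\in\{1,2\}$,
\[
\lim_{\lambda\to0}\frac{\hat c^{\,i\nonlin}_{n,\lambda}(g_{k,\epsilon})}{\gamma_i(\lambda)}=k,\qquad
\lim_{\lambda\to\infty}\frac{\hat c^{\,i\nonlin}_{n,\lambda}(g_{k,\epsilon})}{\kappa_i\lambda}=d-k.
\]
For depth-2 blocks and $k=o(d)$, the reversal takes place at $\lambda=1+o(1)$, in the following sense.
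\begin{itemize}
\item If $\lambda<1$, then $g_{k,\epsilon}$ costs less than the identity map for small enough $\epsilon$.
\item If $\lambda>d/(d-k)$, then every nondegenerate $g$ with $\rank_J(g)\le k$ costs more than the identity map.
\end{itemize}
\end{corollary}
\begin{proof}
The first limit follows from \cite[Theorem 3.3]{BA25} and Lemma~\ref{lem:untie}, and the second from Theorem~\ref{thm:nonlinear}. The identity costs at most $d$, using an isometric embedding and zero blocks. Together with \eqref{eq:corank}, this proves the last item.

Now let $\lambda<1$. Passing to the Jacobian bounds the cost of the identity below by $c^{2\lin}_{n,\lambda}(I_d)$, which equals $d\lambda(1+\log(1/\lambda))$ by \cite[Corollary 2.2]{BA25}. For $g_{k,\epsilon}$, embed the input as $(\sqrt\lambda\,x,\tau y)$. Erase the second register at cost $\lambda(d-k)$. Write $\epsilon h(x)/\tau$ into it with one block, at cost $O(\epsilon/\tau)$. Then multiply the first register by $1/\lambda$ in many equal steps, at limiting cost $k\lambda\log(1/\lambda)$. The total is
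\[
d\lambda+k\lambda\log(1/\lambda)+(d-k)\tau^2+O(\epsilon/\tau).
\]
For $\tau=\sqrt\epsilon$ and small $\epsilon$, this is less than the cost of the identity.
\end{proof}

Ordinary weight decay penalizes each stored parameter once. For tied networks with depth-2 blocks, this is $\lambda=2$ in \eqref{eq:penalty}. At that value, every nondegenerate function of bottleneck rank less than $d/2$ costs more than the identity, which has full rank.

The reversal is caused by tying. An untied network need not embed $y$ at all, so it has nothing to erase. It can embed $x$, write $\sqrt\epsilon\,h(x)$ into an empty register, and read that register with weight $\sqrt\epsilon$. At every fixed $\lambda$, this represents $g_{k,\epsilon}$ at cost $k+o(1)$ as $\epsilon\to0$.

\appendix

\section{Deferred details for Theorem~\ref{thm:linear} and the small-$\lambda$ limits}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
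Write $B-G=S+K$, with $S$ symmetric and $K$ skew. As $G$ ranges over small positive definite matrices, $K$ is fixed and $S$ ranges over an open set. So we may take $S$ generic.

A generic $S$ is nondegenerate on $\ker K$. Splitting off $\ker K$ along its $S$-orthogonal complement gives blocks of type (i), and leaves a form $S_1+K_1$. Here $K_1$ is invertible and independent of $S$, and $S_1$ is a Schur complement of $S$. For generic $S$, the matrix $H=K_1^{-1}S_1$ has distinct nonzero eigenvalues. Indeed, this is the nonvanishing of a polynomial in $S_1$, and it holds for $S_1=\bigoplus_j jI_2$ in a basis where $K_1=\bigoplus_j\J$.

We have $H^\top K_1+K_1H=0$. So eigenvectors of $H$ with eigenvalues $\mu,\mu'$ are orthogonal for both bilinear forms $K_1$ and $S_1=K_1H$, unless $\mu+\mu'=0$. The space therefore splits orthogonally into a real plane for each conjugate pair of imaginary eigenvalues, and a summand $X_-\oplus X_+$. Here $X_-$ and $X_+$ are the real invariant subspaces for the open left and right half-planes.

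On each plane, $\det H>0$, so $S_1$ is definite. The form there is congruent to $R_\phi$ or $-R_\phi$, where the eigenvalues of $H$ are $\pm i\cot\phi$. In particular, the angles are distinct.

Both forms vanish on $X_-$ and on $X_+$, and $K_1$ pairs these two spaces nondegenerately. In dual bases, $K_1=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $S_1=\left(\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right)$, where $C$ is the restriction of $H$ to $X_+$. This is the block of type (iii).
\end{proof}

\begin{lemma}[Tying is free to first order as $\lambda\to0$]\label{lem:untie}
Fix a linear or nonlinear target, a width $n$, and $i\in\{1,2\}$. If $\limsup_Lc_{L,n,\lambda}=O(\gamma_i(\lambda))$ as $\lambda\to0$, then
\[
\limsup_{L\to\infty}\hat c_{L,n+2d,\lambda}\le\limsup_{L\to\infty}c_{L,n,\lambda}+o(\gamma_i(\lambda)).
\]
\end{lemma}
\begin{proof}
Take an untied network whose cost is within $\lambda$ of optimal. Put $T_e=W_e/\sqrt\lambda$ and $T_u=W_u/\sqrt\lambda$, so that $\|T_e\|_F^2+\|T_u\|_F^2=O(\gamma_i(\lambda)/\lambda)$. Use registers $(u,z,w)\in\R^d\times\R^n\times\R^d$, and embed $x$ as $(\sqrt\lambda\,x,b_e,0)$ at cost $d\lambda$. Then apply, in order:
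\begin{enumerate}
\item the shear $z\mapsto z+T_eu$;
\item the residual layers of the untied network, acting on $z$;
\item the rotation $(u,w)\mapsto(-w,u)$;
\item the shear $u\mapsto u+T_uz$.
\end{enumerate}
The tied unembedding returns $\sqrt\lambda\,u+b_u=W_uz+b_u$, as required. In the linear case the biases are absent.

With depth-2 blocks, the three added maps take one block each, and cost $O(\lambda\sqrt{\log(1/\lambda)})=o(\gamma_2(\lambda))$.

With depth-1 blocks, carry out a shear by $T$ in three steps. Multiply the source register by $r=1+\|T\|_F$, shear by $T/r$, and divide the source register by $r$. This has energy $O(1+\log^2r)=O((\log\log(1/\lambda))^2)$. Give the added maps a fraction $\delta=1/\log(1/\lambda)$ of the layers. They cost $O(\lambda\delta^{-1}(\log\log(1/\lambda))^2)=o(\gamma_1(\lambda))$, and the cost of the original layers grows by the factor $1/(1-\delta)=1+o(1)$.
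\end{proof}

\end{document}
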